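\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}

\title{Sharp Noise Threshold and Kullback--Leibler Error Bounds for Score-Based Solvers of Nonlinear L\'evy--Fokker--Planck Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score-based transport solvers replace a jump-diffusion by a deterministic flow, trained by minimizing a mean-square velocity residual. Huang, Liu and Zhou bounded the Kullback--Leibler (KL) error by this loss when the Brownian noise is uniformly elliptic and the trial velocities have uniformly bounded divergence. We show that the same loss controls the KL error, linearly and in time-integrated form, without Brownian noise and without bounds on the trial velocities. It suffices that the noise has order one, meaning that its Dirichlet form controls the $H^{1/2}$ norm. This covers nondegenerate $\alpha$-stable noise for every $\alpha\ge1$, including the Cauchy process, and degenerate diffusions of H\"ormander step two. The order one cannot be lowered, and the time integral cannot be replaced by a supremum. The interaction may be bounded, or of repulsive Coulomb or Riesz type. For elliptic noise we also prove the bound uniformly on $[0,T]$ for these kernels and the Biot--Savart kernel, with an arbitrary L\'evy measure. This settles the Coulomb case left open by Huang, Liu and Zhou.
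\end{abstract}

\section{Introduction}

The density $\widehat p_t$ of a McKean--Vlasov process with Brownian and L\'evy noise solves a continuity equation whose velocity $\cV[\widehat p_t]$ depends on the density itself. Score-based transport modeling turns this into a numerical method. One chooses a trial velocity $f^\theta$, transports the initial law along it to obtain densities $p^\theta_t$, and tries to make the loss
\begin{equation}\label{eq:loss}
\Loss(\theta)=\int_0^T\!\!\int_\Omega\big|f^\theta(x,t)-\cV[p_t^\theta](x,t)\big|^2p_t^\theta(x)\dd x\dd t
\end{equation}
small. The method is justified to the extent that a small loss forces $p^\theta$ to be close to $\widehat p$.

Huang, Liu and Zhou \cite{HLZ} introduced the L\'evy score, which is the contribution of the jumps to $\cV$. Their main estimate \cite[Theorem 3.2]{HLZ}, on the torus, is
\begin{equation}\label{eq:HLZ}
\sup_{t\le T}\KL(p^\theta_t\|\widehat p_t)\le 3C_\sigma e^{\bar CT}\,\Loss(\theta).
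\end{equation}
Here $C_\sigma^{-1}$ is the ellipticity constant of the Brownian part. The kernel is bounded or of Biot--Savart type, and $\bar C$ depends on an assumed bound for $\sup_\theta\|\nabla\cdot f^\theta\|_\infty$. The Coulomb kernel is left open.

The proof of \eqref{eq:HLZ} absorbs the residual into the relative Fisher information produced by the Brownian motion. It therefore gives nothing for pure-jump dynamics, although these are a principal use of L\'evy scores \cite{Yoon,LLHZ}. An $\alpha$-stable noise dissipates only $\alpha/2$ derivatives, while the residual is paired with a full derivative of $\log(p^\theta_t/\widehat p_t)$. In this paper we determine how much noise is needed.

\medskip\noindent{\bf Contributions}
\begin{enumerate}
\item We prove in Theorem \ref{thm:main} that
\[
\int_0^T\KL(p^\theta_t\|\widehat p_t)\dd t\le C\,\Loss(\theta)
\]
for every noise of order $\alpha\ge1$ in the sense of \eqref{eq:order}. The Brownian part may be state dependent, degenerate or absent. The constant does not depend on the trial class, and all repulsive Riesz kernels are allowed.

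\item For elliptic noise, Theorem \ref{thm:elliptic} gives \eqref{eq:HLZ} without the divergence bound. The kernel may be the sum of an $L^m$ kernel, a divergence-free kernel such as Biot--Savart, and a Coulomb or Riesz kernel. No moment of the L\'evy measure appears in the constant.

\item Theorem \ref{thm:sharp} shows that both conditions on the noise are optimal. For additive time-homogeneous noise, the integrated bound holds for all admissible data if and only if the noise has order one. The uniform bound does so if and only if the Brownian part is nondegenerate.
\end{enumerate}

\noindent{\bf Related works:}

{\bf Error bounds for score-based transport.}
For diffusions, the self-consistency loss was studied in \cite{SWKRKH}, and KL bounds were proved in \cite{BV,LWX,SW}. Shen and Wang \cite{SW} treat the Biot--Savart and Coulomb kernels with constant scalar diffusion and no jumps. At zero diffusion they control the Coulomb modulated energy, a negative Sobolev norm of the error. These KL bounds, like \eqref{eq:HLZ}, require ellipticity. We know of no earlier linear bound of the KL error by \eqref{eq:loss} without it.

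{\bf Fractional Fokker--Planck equations with rough drift.}
For the isotropic fractional Laplacian of order $\alpha\in(1,2)$, Goffi \cite[Theorem 2.2]{Goffi} bounds Bessel potential norms of a solution by a moment of the drift with respect to that solution, plus a norm of the data. These regularity estimates exclude $\alpha=1$, and their right side does not vanish with the drift. That a L\'evy generator dissipates entropy is classical; see \cite{GI}.

{\bf Singular interactions.}
The use of relative entropy with divergence-free singular kernels follows \cite{JW,SW}. For Riesz kernels we use the modulated energy of \cite{Due,Ser} and its commutator structure \cite{NRS}. Its combination with relative entropy for Brownian dynamics is due to \cite{BJW}; see \cite{CRS} for the periodic case.

{\bf Heat flow methods.}
The main step of our proof is to sum the entropy balance over all scales of Gaussian smoothing. At $\alpha=1$, estimating each scale separately gives a logarithmically divergent sum. We avoid this by the Bellman function method for bilinear embeddings \cite{PV,DV}, applied to the convex function $|J|^2/\rho$. A related convexity argument along harmonic extensions appears, for $\alpha=1$, in the recent preprint \cite{Krylov} on Krylov estimates. We also use a Hessian inequality from \cite{GST,JM}, and an entropy version of the commutator lemmas of \cite{DL,LBL}. The forms needed here are proved below.

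\smallskip
Two remarks delimit the results.
\begin{itemize}
\item As in \cite{HLZ}, we work on the torus and assume that the true solution is positive and regular. We study the loss \eqref{eq:loss}, and not its sampling or optimization.
\item For the Biot--Savart kernel \emph{without} ellipticity, our constant depends on an upper bound for $p^\theta$. Such a bound follows from the divergence assumption of \cite{HLZ}. We do not know whether it can be dropped in this case.
\end{itemize}

Section \ref{sec:setting} describes the model and defines the order of the noise. Section \ref{sec:analysis} states and proves the three theorems. Section \ref{sec:examples} gives examples, and Section \ref{sec:conclusions} concludes.

\section{Probability Flow and the Order of the Noise}\label{sec:setting}

Let $\Omega=\mathbb R^d/(2\pi\mathbb Z)^d$, with Lebesgue measure normalized to mass one. Unmarked integrals are over $\Omega$. We write $\cF w(k)$, $k\in\mathbb Z^d$, for Fourier coefficients, $\langle k\rangle=\max(1,|k|)$, and $\|w\|^2_{H^\beta}=\sum_k\langle k\rangle^{2\beta}|\cF w(k)|^2$. The heat semigroup $P_s=e^{s\Delta}$ is convolution over $\mathbb R^d$ with $\Gamma_s(y)=(4\pi s)^{-d/2}e^{-|y|^2/4s}$.

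\subsection{McKean--Vlasov SDE and interaction kernels}

The model is that of \cite{HLZ}:
\begin{equation}\label{eq:sde}
\begin{aligned}
\dd X_t={}&\big(b(X_{t-},t)+K*\widehat p_t(X_{t-})\big)\dd t+\sigma(X_{t-},t)\dd B_t\\
&+\int_{|r|<1}F(r,t)\tilde{\mathcal N}(\dd t,\dd r)+\int_{|r|\ge1}G(r,t)\mathcal N(\dd t,\dd r),
\end{aligned}
\end{equation}
where $\widehat p_t=\mathrm{Law}(X_t)$ and $\widehat p_0=\mu_0$. The Poisson random measure $\mathcal N$ has L\'evy measure $\nu$, and $\tilde{\mathcal N}$ is its compensated version. Put $\Sigma=\sigma\sigma^\top$ and $a=\Sigma/2$. Let $z=z(r,t)$ denote $F(r,t)$ for $|r|<1$ and $G(r,t)$ for $|r|\ge1$.

\begin{assumption}\label{ass:coef}
The coefficients are measurable, and uniformly in $t\in[0,T]$:
\begin{enumerate}
\item $b(\cdot,t)$ is bounded in $W^{1,\infty}(\Omega)$ and $\sigma(\cdot,t)$ is bounded in $C^2(\Omega)$;
\item $\int_{|r|<1}|F|^2\nu(\dd r)+\int_{|r|\ge1}|G|\,\nu(\dd r)$ is bounded.
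\end{enumerate}
\end{assumption}

The matrix $\Sigma$ may be singular or zero. The condition on $G$ only serves to define the L\'evy score. It can always be arranged by reducing $G$ modulo the periods, which does not change the process.

We consider sums of kernels of three types.
\begin{enumerate}
\item ({\bf $L^m$ interaction}) $K_1\in L^m(\Omega;\mathbb R^d)$, where $2<m\le\infty$.
\item ({\bf Divergence-free interaction}) $K_2\in L^{m/2}(\Omega;\mathbb R^d)$ and $\nabla\cdot K_2=0$. The periodic Biot--Savart kernel is an example, with $d=2$ and $m=3$.
\item ({\bf Repulsive Riesz interaction}) $K_3=-\nabla g$, where $\cF g(0)=0$ and $\cF g(k)=c_g|k|^{-2\gamma}$ for $k\ne0$, with $c_g\ge0$ and $\gamma>0$.
\end{enumerate}
In the third case $g\in L^1$, and for $\gamma<d/2$ it has the singularity $|x|^{2\gamma-d}$. The Coulomb kernel is $\gamma=1$, and $\gamma<1$ is more singular. For Lipschitz $p$, the field $K_3*p=-g*\nabla p$ is bounded.

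\subsection{L\'evy--Fokker--Planck equation and its velocity field}

The jump generator and the associated flux are
\begin{align*}
\cL_t\phi(x)&=\int\big[\phi(x+z)-\phi(x)-\mathbf 1_{|r|<1}\,z\cdot\nabla\phi(x)\big]\nu(\dd r),\\
j_t[p](x)&=\int\!\!\int_0^1z\big[p(x-\lambda z)-\mathbf 1_{|r|<1}\,p(x)\big]\dd\lambda\,\nu(\dd r).
\end{align*}
For Lipschitz $p$ the second integral converges absolutely, and $-\nabla\cdot j_t[p]=\cL_t^*p$. The L\'evy score of \cite{HLZ} is $-j_t[p]/p$. The forward equation of \eqref{eq:sde} reads
\begin{equation}\label{eq:FP}
\partial_t\widehat p_t+\nabla\cdot(\cV[\widehat p_t]\widehat p_t)=0,\qquad
\cV[p]=b+K*p-\nabla\cdot a-a\nabla\log p+\frac{j_t[p]}p .
\end{equation}

\subsection{The order of the noise}

The Dirichlet form of the noise is
\[
\cE_t(w)=\int a\nabla w\cdot\nabla w\dd x+\frac12\iint\big(w(x+z)-w(x)\big)^2\nu(\dd r)\dd x .
\]
We say that the noise \emph{has order $\alpha$} if there is a constant $C_\alpha$ such that
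\begin{equation}\label{eq:order}
\|w\|^2_{H^{\alpha/2}}\le C_\alpha\big(\cE_t(w)+\|w\|_2^2\big)\qquad\text{for all }w\in C^\infty(\Omega),\ t\in[0,T].
\end{equation}
A noise of order $\alpha$ also has every smaller order. If $\sigma$ is constant and $F,G$ do not depend on $t$, then
\begin{equation}\label{eq:psi}
\cE(w)=\sum_k\psi(k)|\cF w(k)|^2,\qquad\psi(k)=ak\cdot k+\int(1-\cos k\cdot z)\,\nu(\dd r),
\end{equation}
and \eqref{eq:order} means $\langle k\rangle^\alpha\le C_\alpha(1+\psi(k))$.

\section{Score-Based Transport: Error Analysis and Optimality}\label{sec:analysis}

We state the upper bounds in Section \ref{ss:upper} and their converses in Section \ref{ss:sharp}. The proofs follow in the same order.

\subsection{Bounds on the Kullback--Leibler error}\label{ss:upper}

The numerical density is the weak solution of
\begin{equation}\label{eq:transport}
\partial_tp^\theta_t+\nabla\cdot(f^\theta p^\theta_t)=0,\qquad p^\theta_0=\mu_0.
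\end{equation}

\begin{assumption}\label{ass:dens}\hfill
\begin{enumerate}
\item The solution $\widehat p$ of \eqref{eq:FP} is Lipschitz on $\Omega\times[0,T]$, is bounded in $C^2(\Omega)$ uniformly in $t$, and satisfies $C_*^{-1}\le\widehat p\le C_*$. If $K_3\neq0$, then $b,\sigma,\widehat p$ are smooth in $x$, with each derivative bounded on $\Omega\times[0,T]$.
\item The field $f^\theta$ is bounded, and $p^\theta$ is Lipschitz and strictly positive on $\Omega\times[0,T]$.
\end{enumerate}
\end{assumption}

We call $f^\theta$ \emph{admissible} if the second condition holds. This condition is qualitative, and none of the bounds in it enters our constants. It holds whenever $f^\theta$ and its first two $x$-derivatives are bounded. In particular, smooth networks that are piecewise constant in time are admissible.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:coef} and \ref{ass:dens} hold, and let the noise have order $\alpha\in[1,2)$. Let $K=K_1+K_3$, where $m>2$ and $m\ge d/(\alpha-1)$, so that $m=\infty$ if $\alpha=1$. Then
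\begin{equation}\label{eq:main}
\int_0^T\KL(p^\theta_t\|\widehat p_t)\dd t+\sup_{t\le T}\ \sup_{0<s\le1}s^{1-\alpha/2}\KL(P_sp^\theta_t\|P_s\widehat p_t)\le C\,\Loss(\theta).
\end{equation}
The constant depends only on $d,T,\alpha,C_\alpha,K$ and the bounds on $b,\sigma,\widehat p$.

If $p^\theta\le L$, then \eqref{eq:main} holds with an arbitrary $K_1\in L^1$, in particular with the Biot--Savart kernel, and $C$ then depends also on $L$.
\end{theorem}

\begin{theorem}\label{thm:elliptic}
Let Assumptions \ref{ass:coef} and \ref{ass:dens} hold, and let $\Sigma\ge C_\sigma^{-1}\mathrm{Id}$. Let $K=K_1+K_2+K_3$, where $m>2$ and $m\ge d$. Then
\begin{equation}\label{eq:elliptic}
\sup_{t\le T}\KL(p^\theta_t\|\widehat p_t)\le C_\sigma e^{\bar CT}\,\Loss(\theta),
\end{equation}
where $\bar C$ depends only on $d,C_\sigma,K$ and the bounds on $\widehat p$. If $K$ is bounded, one can take $\bar C=2C_\sigma\|K\|_\infty^2$.
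\end{theorem}

\begin{remark}
Theorem \ref{thm:main} gives a guarantee at every fixed time once the output particles are perturbed by a small Gaussian. Indeed $\|\log(P_s\widehat p_t/\widehat p_t)\|_\infty\le Cs$ and $\KL(P_s\widehat p_t\|\widehat p_t)\le Cs^2$, while
\[
\KL(P_sp^\theta_t\|\widehat p_t)=\KL(P_sp^\theta_t\|P_s\widehat p_t)+\KL(P_s\widehat p_t\|\widehat p_t)+\int P_s(p_t^\theta-\widehat p_t)\log\frac{P_s\widehat p_t}{\widehat p_t}.
\]
By \eqref{eq:main} and Pinsker's inequality, this is at most $C(s^{\alpha/2-1}\Loss+s^2)$. If $\Loss\le1$, the choice $s=\Loss^{2/(6-\alpha)}$ gives $\sup_t\KL(P_sp^\theta_t\|\widehat p_t)\le C\,\Loss^{4/(6-\alpha)}$.
\end{remark}

\subsection{Optimality of the conditions on the noise}\label{ss:sharp}

\begin{theorem}\label{thm:sharp}
Let Assumption \ref{ass:coef} hold with $\sigma,F,G$ independent of $t$, and let $K=0$. In (i) and (ii), let $\sigma$ be constant, $b=0$, and $\mu_0\in C^2(\Omega)$ any positive density.
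\begin{enumerate}
\item[(i)] If the noise does not have order one, there are admissible fields with $\Loss(\theta_n)\to0$ and $\inf_n\int_0^T\KL(p^{\theta_n}_t\|\widehat p_t)\dd t>0$.
\item[(ii)] If $\Sigma$ is singular, then for every choice of jumps there are admissible fields with $\Loss(\theta_n)\to0$ and $\inf_n\KL(p^{\theta_n}_T\|\widehat p_T)>0$.
\item[(iii)] Let $\sigma=\sigma(x)$ be smooth and $\cL=\cL^*$. Take $b=\nabla\cdot a$ and $\widehat p\equiv1$. If $\int_0^T\KL(p^\theta_t\|\widehat p_t)\dd t\le C\,\Loss(\theta)$ for all admissible fields, then the noise has order one.
\end{enumerate}
In (i) and (ii), the densities $p^{\theta_n}$ are bounded above and away from zero, uniformly in $n$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:main}}

We suppress $t$ and write
\[
p=p_t^\theta,\quad q=\widehat p_t,\quad u=p-q,\quad e=f^\theta-\cV[p],\quad\ell(t)=\int|e|^2p .
\]
Subtracting \eqref{eq:FP} from \eqref{eq:transport} gives, in $H^{-1}$ and for almost every $t$,
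\begin{equation}\label{eq:u}
\partial_tu=-\nabla\cdot J+\cA^*u+\cL^*u,\qquad J=p\,(e+K*u),\qquad\cA=\bar b\cdot\nabla+a:\nabla^2 .
\end{equation}
Here $J$ is bounded, and $\bar b=b+K*q$ is Lipschitz in $x$ uniformly in $t$.

It is convenient to compare with a constant instead of $q$, because constants are preserved by $P_s$. Set $M=2C_*$ and $\rho=M+u$, so that $\rho\ge\max(p,M/2)$ and $\int\rho=M$. For $s\ge0$ define
\[
u_s=P_su,\qquad\rho_s=M+u_s,\qquad\phi_s=\log(\rho_s/M),\qquad\zeta_s=\sqrt{\rho_s}-\sqrt M,
\]
and, with $s>0$ in the last expression,
\[
h(s)=\int\rho_s\phi_s,\qquad I(s)=\int\rho_s|\nabla\phi_s|^2,\qquad Q(s)=2\int\rho_s|\nabla^2\phi_s|^2 .
\]
Then $h'=-I$. Also $h(s)=\int\Phi(u_s)$, where $\Phi(y)=(M+y)\log(1+y/M)-y$. We shall use the elementary facts
\begin{equation}\label{eq:elem}
y\log\frac y{y'}-y+y'=(y-y')^2\int_0^1\frac{(1-\tau)\dd\tau}{y'+\tau(y-y')}\ \ge\ \big(\sqrt y-\sqrt{y'}\big)^2,\qquad y,y'>0 .
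\end{equation}

The proof rests on four lemmas. The first shows that $h$ is equivalent to the KL divergence, however large or small $p$ is.

\begin{lemma}\label{lem:shift}
For $s\ge0$,
\begin{gather}
h(s)\le\KL(P_sp\|P_sq)\le M^2h(s),\label{eq:equiv}\\
\max\big(\|\zeta_s\|_2^2,\ M^{-1}\|u_s\|_1^2\big)\le\int\frac{u_s^2}{\rho_s}\le4h(s).\label{eq:chi}
\end{gather}
If $2<m<\infty$, $m'=m/(m-1)$ and $\beta\ge d/m$, then
\begin{equation}\label{eq:sob}
\|u\|_{m'}\le C\|\zeta_0\|_{H^\beta}.
\end{equation}
\end{lemma}

\begin{proof}
Since $C_*^{-1}\le P_sq\le C_*$, it suffices to take $s=0$. Compare \eqref{eq:elem} at $(y,y')=(p,q)$ and at $(\rho,M)$. The first inequality of \eqref{eq:equiv} follows from $q\le M$. Where $u\ge0$, we have $(M+\tau u)/(q+\tau u)\le MC_*$. Where $u<0$, we have $q+\tau u\ge(1-\tau)q$, so the KL integrand is at most $C_*u^2$, whereas $\Phi(u)\ge u^2/(2M)$. This proves \eqref{eq:equiv}.

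Next, $M+\tau u\le2\rho$ gives $\Phi(u)\ge u^2/(4\rho)$. The rest of \eqref{eq:chi} follows from $u=(\sqrt\rho+\sqrt M)\zeta_0$ and the Cauchy--Schwarz inequality. The same factorization gives $\|u\|_{m'}\le2\sqrt M\|\zeta_0\|_{2m/(m-2)}$, and \eqref{eq:sob} is the Sobolev embedding.
\end{proof}

The second lemma contains the estimate that reaches the endpoint $\alpha=1$.

\begin{lemma}\label{lem:heat}
Let $1\le\alpha<2$, $0<\delta\le1$, and $N=\int_0^\delta s^{1-\alpha}I(s)\dd s$.
\begin{enumerate}
\item[(a)] $h(0)\le N+h(\delta)$, and $\delta^{2-\alpha}I(\delta)+\int_0^\delta s^{2-\alpha}Q(s)\dd s=(2-\alpha)N$.
\item[(b)] For every bounded vector field $J$, the function $\Pi(s)=\int P_sJ\cdot\nabla\phi_s$ satisfies
\[
\int_0^\delta s^{-\alpha/2}\Pi(s)\dd s\le\frac2{\sqrt{2-\alpha}}\Big(N\int\frac{|J|^2}\rho\Big)^{1/2}.
\]
\item[(c)] $N\le C(d,\alpha)\int_0^\delta s^{-\alpha/2}\|\zeta_s\|^2_{H^{\alpha/2}}\dd s$.
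\item[(d)] If $\alpha>1$, then $\|\zeta_0\|^2_{H^{\alpha-1}}\le C(\alpha,\delta)\,(N+h(\delta))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v=P_sJ/\rho_s$ and $A(s)=\int\rho_s|v|^2$. The Cauchy--Schwarz inequality gives $A(s)\le\int|J|^2/\rho$, and likewise $I(s)\le I(0)<\infty$. For $s>0$, both $v$ and $\nabla\phi_s=P_s(\nabla\rho)/\rho_s$ solve $\partial_sv=\Delta v+2\nabla\phi_s\cdot\nabla v$. Any two solutions of this equation satisfy
\[
(\partial_s-\Delta)(\rho_s\,v\cdot\tilde v)=-2\rho_s\nabla v:\nabla\tilde v .
\]
Integrating in $x$, we obtain
\[
A'=-2\int\rho_s|\nabla v|^2,\qquad\Pi'=-2\int\rho_s\nabla v:\nabla^2\phi_s,\qquad I'=-Q .
\]
Hence $|\Pi|^2\le AI$ and $|\Pi'|^2\le(-A')Q$.

(a) The first claim follows from $h'=-I$ and $s^{1-\alpha}\ge1$. The second is an integration by parts.

(b) Since $\Pi$ is bounded, integration by parts produces no term at $s=0$, and
\begin{align*}
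\Big(1-\frac\alpha2\Big)\int_0^\delta s^{-\alpha/2}\Pi\dd s&=\delta^{1-\alpha/2}\Pi(\delta)-\int_0^\delta s^{1-\alpha/2}\Pi'\dd s\\
&\le\Big(A(\delta)-\int_0^\delta A'\dd s\Big)^{1/2}\Big(\delta^{2-\alpha}I(\delta)+\int_0^\delta s^{2-\alpha}Q\dd s\Big)^{1/2}.
\end{align*}
The first bracket is at most $\int|J|^2/\rho$, and the second is given by (a).

(c) We first recall the Hessian inequality of \cite{GST,JM}. Put $w=\sqrt{\rho_s}$, $Z=\nabla w\otimes\nabla w/w$, and $Y=\nabla^2w-Z=\frac w2\nabla^2\phi_s$. Then $\|Y\|_2^2=Q(s)/8$, and
\[
0=\int\nabla\cdot\Big(\frac{|\nabla w|^2\nabla w}w\Big)=\int\big(2|Z|^2+2\,Y:Z+|Z|\operatorname{tr}Y\big).
\]
So $\|Z\|_2\le(1+\sqrt d/2)\|Y\|_2$, and therefore $\|\nabla^2\zeta_s\|_2^2\le C_dQ(s)$.

Now apply $y\le\varepsilon y^2+C_\varepsilon y^{\alpha/2}$ with $y=s|k|^2$ to the Fourier series of $I(s)=4\|\nabla\zeta_s\|_2^2$. This gives
\[
s^{1-\alpha}I(s)\le4\varepsilon C_d\,s^{2-\alpha}Q(s)+4C_\varepsilon s^{-\alpha/2}\|\zeta_s\|^2_{H^{\alpha/2}} .
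\]
Integrate over $(0,\delta)$, use (a), and take $\varepsilon=1/(8C_d)$.

(d) Apply \eqref{eq:elem} to the pair $(\rho(x-y),\rho_s(x))$ and integrate against $\Gamma_s(y)\dd y\dd x$. Since the mean minimizes the mean-square deviation,
\begin{align*}
h(0)-h(s)&\ge\iint\Gamma_s(y)\big(\sqrt{\rho(x-y)}-\sqrt{\rho_s(x)}\big)^2\dd y\dd x\\
&\ge\int\big(P_s\rho-(P_s\sqrt\rho)^2\big)=\sum_k\big(1-e^{-2s|k|^2}\big)|\cF\zeta_0(k)|^2 .
\end{align*}
Multiply by $s^{-\alpha}$ and integrate over $(0,\delta)$. By Fubini's theorem, the left side is at most $N/(\alpha-1)$. On the right, the weight of each $k\ne0$ is at least $c(\alpha,\delta)|k|^{2\alpha-2}$. The mode $k=0$ is bounded using \eqref{eq:chi} and (a).
\end{proof}

The third lemma commutes the variable coefficients with the smoothing. It uses no ellipticity.

\begin{lemma}\label{lem:comm}
For $s>0$,
\[
\int u\,\cA P_s\phi_s\le-2\int a\nabla\zeta_s\cdot\nabla\zeta_s+C\big(h(0)+sI(s)+s^2Q(s)\big),
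\]
where $C$ depends only on the dimensions, $\|\bar b\|_{W^{1,\infty}}$ and $\|\sigma\|_{C^2}$.
\end{lemma}

\begin{proof}
We use two observations. First, suppose $|R(x)|\le\int_{\mathbb R^d}\Gamma_s(y)\omega(y)|u(x-y)|\dd y$. Then $|R(x)|^2\le\rho_s(x)\int_{\mathbb R^d}\Gamma_s(y)\omega(y)^2(u^2/\rho)(x-y)\dd y$, so
\begin{equation}\label{eq:R}
\int\frac{|R|^2}{\rho_s}\le4h(0)\int_{\mathbb R^d}\Gamma_s\,\omega^2 .
\end{equation}
Second, $u_s\nabla\phi_s=\nabla(u_s-M\phi_s)$ and $0\le u_s-M\phi_s\le u_s^2/\rho_s$. So for every Lipschitz vector field $Y$,
\begin{equation}\label{eq:Y}
\Big|\int u_s\,Y\cdot\nabla\phi_s\Big|\le4\|\nabla\cdot Y\|_\infty\,h(0).
\end{equation}

Write $\phi=\phi_s$. The drift contributes
\[
\int u_s\,\bar b\cdot\nabla\phi+\int\big(P_s(\bar bu)-\bar bu_s\big)\cdot\nabla\phi .
\]
By \eqref{eq:Y}, and by \eqref{eq:R} with $\omega=C|y|$, this is at most $Ch(0)+C(h(0)\,sI)^{1/2}$.

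The matrix $a$ is the sum of $X\otimes X$ over the columns $X$ of $\sigma/\sqrt2$. Fix one column, put $D=\int\rho_s(X\cdot\nabla\phi)^2$, and sum over repeated indices. This column contributes $-\int\partial_i\phi\,\partial_jP_s(X_iX_ju)$. Expanding $(X_iX_j)(x-y)$ about $x$ gives
\[
\partial_jP_s(X_iX_ju)=X_iX_j\partial_j\rho_s-\partial_l(X_iX_j)T_{jl}+R_i,
\]
where $R_i$ is the Taylor remainder and
\begin{equation}\label{eq:T}
T_{jl}(x)=\int_{\mathbb R^d}y_l\,\partial_j\Gamma_s(y)\,u(x-y)\dd y=-\delta_{jl}u_s-2s\,\partial_j\partial_l\rho_s .
\end{equation}
By \eqref{eq:R} with $\omega=C|y|^3/s$ and with $\omega=|y|^2/(2s)$,
\[
\int\frac{R_i^2}{\rho_s}\le Cs\,h(0),\qquad\int\frac{T_{jl}^2}{\rho_s}\le Ch(0).
\]
The contribution of the column equals
\[
-D-\int R_i\partial_i\phi+\int(X\cdot\nabla\phi)\,\partial_lX_j\,T_{jl}+\int\partial_i\phi\,X_j\,\partial_lX_i\,T_{jl}.
\]
The second and third terms are at most $C(h(0)\,sI)^{1/2}$ and $C(h(0)D)^{1/2}$. In the fourth, we insert \eqref{eq:T} and integrate by parts in $x_l$. It becomes
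\[
-\int u_s\,\big((X\cdot\nabla)X\big)\cdot\nabla\phi+2s\int\rho_s(X\cdot\nabla\phi)\,\partial_lX_i\,\partial_i\partial_l\phi+2s\int\rho_s\,\partial_l(X_j\partial_lX_i)\,\partial_i\phi\,\partial_j\phi,
\]
which is at most $C\big(h(0)+(D\,s^2Q)^{1/2}+sI\big)$. By Young's inequality, the column contributes at most $-D/2+C(h(0)+sI+s^2Q)$. The sum of the quantities $D$ over all columns is $4\int a\nabla\zeta_s\cdot\nabla\zeta_s$, and the lemma follows.
\end{proof}

The last lemma is a standard energy estimate, which we need for the Riesz kernel.

\begin{lemma}\label{lem:neg}
Let $\gamma>0$, and let $\bar b$ and $\sigma$ be smooth. Then for all real $w\in H^1$,
\[
\langle\cA^*w+\cL^*w,w\rangle_{H^{-\gamma}}\le C\|w\|^2_{H^{-\gamma}},
\]
where $C$ depends only on $\gamma$, the dimensions, and finitely many derivatives of $\bar b$ and $\sigma$.
\end{lemma}

\begin{proof}
By density we may take $w$ smooth. The operator $\cL^*$ is a Fourier multiplier with nonpositive real part, so its contribution is nonpositive.

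Let $\Lambda$ be the multiplier $\langle k\rangle$, and put $D_Xw=-\nabla\cdot(Xw)$ for a smooth field $X$. In the Fourier basis, $\Lambda^{-\gamma}D_X\Lambda^\gamma-D_X$ has the entries
\[
-i\,k\cdot\cF X(k-l)\big(\langle l\rangle^\gamma\langle k\rangle^{-\gamma}-1\big).
\]
They are bounded by $C\langle k-l\rangle^{\gamma+1}|\cF X(k-l)|$. For $|k-l|\le|k|/2$ this follows from the mean value theorem, and otherwise from $\langle l\rangle/\langle k\rangle\le1+|k-l|$. By Young's convolution inequality, $\Lambda^{-\gamma}D_X\Lambda^\gamma=S+R$, where $S=-X\cdot\nabla-\frac12\nabla\cdot X$ is antisymmetric and $R$ is bounded on $L^2$. With $y=\Lambda^{-\gamma}w$ we get
\begin{align*}
\langle D_Xw,w\rangle_{H^{-\gamma}}&=\langle Ry,y\rangle\le\|R\|\,\|y\|_2^2,\\
\langle D_X^2w,w\rangle_{H^{-\gamma}}&=\langle(S+R)y,(R^*-S)y\rangle\\
&\le-\|Sy\|_2^2+2\|R\|\,\|Sy\|_2\|y\|_2+\|R\|^2\|y\|_2^2\le2\|R\|^2\|y\|_2^2 .
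\end{align*}
Finally, $\cA^*=D_{X^0}+\sum_{n\ge1}D_{X^n}^2$, where the $X^n$ are the columns of $\sigma/\sqrt2$ and $X^0=\bar b-\sum_{n\ge1}(X^n\cdot\nabla)X^n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For a number $\delta\in(0,1]$ to be chosen, define
\[
\cH(t)=\int_0^\delta s^{-\alpha/2}h(s)\dd s,\qquad W(t)=c_g\|u\|^2_{H^{-\gamma}},\qquad A_0(t)=\int\frac{|J|^2}p .
\]
The functions $\cH$ and $W$ are Lipschitz in $t$ and vanish at $t=0$. Since $h$ is nonincreasing,
\begin{equation}\label{eq:hH}
s^{1-\alpha/2}h(s)\le\cH\qquad\text{for }0<s\le\delta .
\end{equation}

{\bf (Step 1.)} \emph{Entropy balance at one scale.} Testing \eqref{eq:u} with $P_s\phi_s$ and using that $\cL$ commutes with $P_s$, we get
\[
\partial_th(s)=\Pi(s)+\int u\,\cA P_s\phi_s+\int\rho_s\,\cL\phi_s .
\]
In the last term the compensator integrates to zero in $x$, and so does $\rho_s(x+z)-\rho_s(x)$. Thus, by \eqref{eq:elem},
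\begin{align*}
\int\rho_s\cL\phi_s&=-\iint\Big[\rho_s(x)\log\frac{\rho_s(x)}{\rho_s(x+z)}-\rho_s(x)+\rho_s(x+z)\Big]\dd x\,\nu(\dd r)\\
&\le-\iint\big(\zeta_s(x+z)-\zeta_s(x)\big)^2\dd x\,\nu(\dd r).
\end{align*}
Together with Lemma \ref{lem:comm}, this produces the dissipation $-2\cE_t(\zeta_s)$. Using \eqref{eq:order} and $\|\zeta_s\|_2^2\le4h(0)$, we arrive at
\begin{equation}\label{eq:onescale}
\partial_th(s)+\frac2{C_\alpha}\|\zeta_s\|^2_{H^{\alpha/2}}\le\Pi(s)+C\big(h(0)+sI(s)+s^2Q(s)\big).
\end{equation}

{\bf (Step 2.)} \emph{Summation over scales.} Multiply \eqref{eq:onescale} by $s^{-\alpha/2}$ and integrate over $(0,\delta)$. We may differentiate under the integral because $h(s)$ is Lipschitz in $t$, uniformly in $s$. By Lemma \ref{lem:heat}(a),
\[
\int_0^\delta s^{-\alpha/2}\big(h(0)+sI+s^2Q\big)\dd s\le C\delta^{1-\alpha/2}\big(N+h(\delta)\big)+2\delta^{\alpha/2}N .
\]
Parts (b) and (c) of that lemma, with $\rho\ge p$, now give
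\[
\cH'+3cN\le C(A_0N)^{1/2}+C\big(\delta^{1-\alpha/2}+\delta^{\alpha/2}\big)N+Ch(\delta),
\]
where $c>0$ and $C$ do not depend on $\delta$. Fix $\delta$ so small that the middle term is at most $cN$. By Young's inequality and \eqref{eq:hH},
\begin{equation}\label{eq:H}
\cH'+cN\le C_1A_0+C\cH .
\end{equation}

{\bf (Step 3.)} \emph{The Riesz interaction.} Put $U=g*u$ and $\bar e=e+K_1*u$, so that $\nabla U=\bar e-J/p$. Testing \eqref{eq:u} with $2U$ and applying Lemma \ref{lem:neg} gives
\[
W'\le2\int J\cdot\nabla U+CW=-2A_0+2\int J\cdot\bar e+CW\le-A_0+\int p|\bar e|^2+CW .
\]
Therefore
\begin{equation}\label{eq:W}
W'+A_0\le CW+2\ell+2\int p\,|K_1*u|^2 .
\end{equation}
If $K_3=0$, then $W=0$ and \eqref{eq:W} holds directly, without Lemma \ref{lem:neg}.

{\bf (Step 4.)} \emph{The remaining interaction.} We claim that for every $\varepsilon>0$,
\begin{equation}\label{eq:K1}
\int p\,|K_1*u|^2\le\varepsilon N+C_\varepsilon h(\delta).
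\end{equation}
Write $K_1=K'+K''$, where $K'$ is a Fej\'er mean of $K_1$. It is a trigonometric polynomial, and $|\cF u(k)|\le e^{\delta|k|^2}\|u_\delta\|_1$. So \eqref{eq:chi} gives $\|K'*u\|_\infty^2\le C(K')h(\delta)$. It remains to make $\int p|K''*u|^2$ at most a small multiple of $N+h(\delta)$. Recall that this quantity dominates $h(0)$.

{\bf (The case $\alpha>1$)} We may assume $m<\infty$. By \eqref{eq:sob} and Lemma \ref{lem:heat}(d),
\[
\|K''*u\|_\infty^2\le\|K''\|_m^2\|u\|_{m'}^2\le C\|K''\|_m^2\,(N+h(\delta)),
\]
and $\|K''\|_m$ can be made arbitrarily small.

{\bf (The case $\alpha=1$)} Now $\|K''\|_\infty\le2\|K_1\|_\infty$, and $\|K''\|_2$ can be made arbitrarily small. For $R>0$,
\[
\|u\mathbf 1_{u\le R}\|_2^2\le4(M+R)h(0),\qquad\|u\mathbf 1_{u>R}\|_1^2\le\|u\mathbf 1_{u>R}\|_1\le\frac R{\Phi(R)}h(0).
\]
The first bound uses \eqref{eq:chi}. The second uses $\int u_+\le1$ and the monotonicity of $\Phi(y)/y$. Hence
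\[
\|K''*u\|_\infty^2\le8\Big((M+R)\|K''\|_2^2+\|K_1\|_\infty^2\frac R{\Phi(R)}\Big)h(0).
\]
Since $R/\Phi(R)\to0$ as $R\to\infty$, we choose first $R$ and then $K'$.

{\bf (The case $p\le L$)} Here
\[
\int p|K''*u|^2\le L\|K''\|_1^2\|u\|_2^2\le4L(M+L)\|K''\|_1^2\,h(0),
\]
and $\|K''\|_1$ can be made arbitrarily small. This proves \eqref{eq:K1} in all cases.

{\bf (Step 5.)} \emph{Conclusion.} Add $C_1$ times \eqref{eq:W} to \eqref{eq:H}, and use \eqref{eq:K1} with $\varepsilon=c/(4C_1)$. This gives
\[
(\cH+C_1W)'+\frac c2N\le C(\cH+C_1W)+2C_1\ell .
\]
By Gr\"onwall's inequality, $\sup_t\cH+\int_0^TN\dd t\le C\,\Loss(\theta)$. The first term of \eqref{eq:main} is now bounded because $\KL(p\|q)\le M^2h(0)\le C(N+\cH)$. The second is bounded by \eqref{eq:equiv} and \eqref{eq:hH}, together with $h(s)\le h(\delta)$ for $s\ge\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:elliptic}}

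\begin{proof}
We keep the notation above, and put $\xi=p/q$, $\mathcal D=\KL(p\|q)$ and $\mathcal I=\int p|\nabla\log\xi|^2$. As in \cite{BV,SW,HLZ}, the two continuity equations give $\mathcal D'=\int p\,(f^\theta-\cV[q])\cdot\nabla\log\xi$. That is,
\begin{equation}\label{eq:D}
\mathcal D'=\int p\,(e-a\nabla\log\xi)\cdot\nabla\log\xi+\int\big(j_t[p]\cdot\nabla\log\xi-j_t[q]\cdot\nabla\xi\big)+\int p\,(K*u)\cdot\nabla\log\xi .
\end{equation}

{\bf (Step 1.)} \emph{Residual and diffusion.} Since $a\ge(2C_\sigma)^{-1}\mathrm{Id}$, the first integral is at most $C_\sigma\ell-\mathcal I/(4C_\sigma)$.

{\bf (Step 2.)} \emph{Jumps.} The compensators cancel because $p\nabla\log\xi=q\nabla\xi$. Integrating first in $x$ and $\lambda$, we find that the second integral equals
\[
\iint q(x)\Big[\xi(x)\log\frac{\xi(x+z)}{\xi(x)}-\xi(x+z)+\xi(x)\Big]\dd x\,\nu(\dd r).
\]
This is nonpositive by \eqref{eq:elem}.

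{\bf (Step 3.)} \emph{Interaction.} We show that the third integral is at most $\mathcal I/(4C_\sigma)+\bar C\mathcal D$. If $K$ is bounded, Young's inequality and Pinsker's inequality $\|u\|_1^2\le2\mathcal D$ give this with $\bar C=2C_\sigma\|K\|_\infty^2$.

In general we may assume $m<\infty$. We have
\begin{equation}\label{eq:grad}
p\nabla\log\xi=\nabla u-u\nabla\log q .
\end{equation}
Since $\nabla\zeta_0=\nabla u/(2\sqrt\rho)$ and $\rho\ge p$, Lemma \ref{lem:shift} gives
\[
\|u\|_{m'}^2\le C\|\zeta_0\|_{H^1}^2\le C(\mathcal I+\mathcal D).
\]
Split $K_1$ into a bounded kernel and one that is small in $L^m$. Then, for every $\varepsilon>0$,
\[
\|K_1*u\|_\infty^2\le\varepsilon\mathcal I+C_\varepsilon\mathcal D .
\]
The contribution of $K_1$ is at most $\mathcal I^{1/2}\|K_1*u\|_\infty$, and hence at most $\mathcal I/(8C_\sigma)+C\mathcal D$.

By \eqref{eq:grad} and $\nabla\cdot K_2=0$, the contribution of $K_2$ is $-\int u\,\nabla\log q\cdot(K_2*u)$. Write $K_2=K'+K''$, with $K'$ bounded and $K''$ small in $L^{m/2}$. Young's convolution inequality bounds this contribution by
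\[
C\|K''\|_{m/2}\|u\|_{m'}^2+C\|K'\|_\infty\|u\|_1^2\le\frac{\mathcal I}{8C_\sigma}+C\mathcal D .
\]

If $K_3\ne0$, then $\nabla\log q$ is smooth, so multiplication by it is bounded on $H^{1-\gamma}$. Also $\|\nabla U\|_{H^{\gamma-1}}=c_g\|u\|_{H^{-\gamma}}$ for $U=g*u$. By \eqref{eq:grad}, the contribution of $K_3$ is
\begin{align*}
-\int\nabla U\cdot\nabla u+\int u\,\nabla\log q\cdot\nabla U&\le-c_g\|u\|_{H^{1-\gamma}}^2+Cc_g\|u\|_{H^{1-\gamma}}\|u\|_{H^{-\gamma}}\\
&\le c_g\sum_{k\ne0}|k|^{-2\gamma}\Big(C-\frac{|k|^2}2\Big)|\cF u(k)|^2 .
\end{align*}
Only finitely many of these coefficients are positive, and $|\cF u(k)|^2\le\|u\|_1^2\le2\mathcal D$. So the sum is at most $C\mathcal D$.

Inserting the three steps into \eqref{eq:D} gives $\mathcal D'\le\bar C\mathcal D+C_\sigma\ell$. Gr\"onwall's inequality yields \eqref{eq:elliptic}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

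\begin{proof}
We first describe how to build trial fields. Let $p$ be a positive Lipschitz curve of probability densities with $p_0=\mu_0$, and suppose that the defect $R=\partial_tp+\nabla\cdot(p\cV[p])$ is bounded. Then $R$ has mean zero in $x$, and
\[
f=\cV[p]+p^{-1}\nabla(-\Delta)^{-1}R
\]
is bounded and transports $\mu_0$ to $p_t$. So $f$ is admissible, and
\begin{equation}\label{eq:build}
\Loss\le\frac1{\inf p}\int_0^T\|R\|_{H^{-1}}^2\dd t,\qquad\KL(p_t\|\widehat p_t)\ge\frac{\|p_t-\widehat p_t\|_2^2}{2\max(\sup p,\sup\widehat p)} .
\end{equation}
The second inequality follows from \eqref{eq:elem}.

In (i) and (ii), $\widehat p_t$ is the convolution of $\mu_0$ with the law of a L\'evy process, so it satisfies Assumption \ref{ass:dens}. The forward operator multiplies $e^{ik\cdot x}$ by $-\psi(k)+i\omega_k$, with $\psi$ as in \eqref{eq:psi} and $\omega_k$ real. For $k\ne0$ take
\[
p_t(x)=\widehat p_t(x)+\frac{\eta(t)}{2C_*}\cos(k\cdot x+\omega_kt),
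\]
where $\eta$ is Lipschitz, $0\le\eta\le1$ and $\eta(0)=0$. Then $(2C_*)^{-1}\le p\le2C_*$, and \eqref{eq:build} gives
\begin{equation}\label{eq:mode}
\Loss\le\frac C{|k|^2}\int_0^T\big(\eta'+\psi(k)\eta\big)^2\dd t,\qquad\KL(p_t\|\widehat p_t)\ge c\,\eta(t)^2 .
\end{equation}

{\bf (i)} There are frequencies $k_n\neq0$ with $(1+\psi(k_n))/|k_n|\to0$. Take $\eta(t)=t/T$ in \eqref{eq:mode}.

{\bf (ii)} Let $k_n$ be a lattice point nearest to $nv$, where $v$ is a unit vector in $\ker\Sigma$. Then $ak_n\cdot k_n$ is bounded. The jump part of $\psi(k)$ is $o(|k|^2)$ by dominated convergence, so $\psi(k_n)=o(|k_n|^2)$. Take
\[
\eta(t)=\big(1-\lambda_n(T-t)\big)_+,\qquad\lambda_n=\psi(k_n)+1/T .
\]
Then $\eta(T)=1$, and \eqref{eq:mode} gives $\Loss\le C\lambda_n/|k_n|^2\to0$.

{\bf (iii)} The forward operator is $-\mathsf A$, where $\mathsf A=-\nabla\cdot(a\nabla)-\cL$ is symmetric with quadratic form $\cE$. Apply the hypothesis and \eqref{eq:build} to $p_t=1+\varepsilon t\varphi$, with $\varphi$ smooth and of mean zero, and $\varepsilon$ small. We obtain
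\[
\|\varphi\|_2\le C\big(\|\varphi\|_{H^{-1}}+\|\mathsf A\varphi\|_{H^{-1}}\big).
\]
This extends to all smooth $\varphi$ because $\mathsf A1=0$. Lemma \ref{lem:neg} with $\gamma=1$ gives $\|\varphi\|_{H^{-1}}\le\|(\mathsf A+\lambda)\varphi\|_{H^{-1}}$ for some $\lambda>0$. Hence
\[
\|\varphi\|_2\le C\|(\mathsf A+\lambda)\varphi\|_{H^{-1}} .
\]
Given $y\in L^2$, the Hahn--Banach theorem therefore provides $w\in H^1$ with $\|w\|_{H^1}\le C\|y\|_2$ and $\langle(\mathsf A+\lambda)\varphi,w\rangle=\langle\varphi,y\rangle$ for all smooth $\varphi$.

Let $\bar{\mathsf A}$ be the Friedrichs extension of $\mathsf A$. Since $\cE(\varphi)\le C\|\varphi\|_{H^1}^2$, its form domain contains $H^1$, and so $w=(\bar{\mathsf A}+\lambda)^{-1}y$. Thus $\|\Lambda w\|_2\le C\|(\bar{\mathsf A}+\lambda)w\|_2$ on the domain of $\bar{\mathsf A}$, where $\Lambda$ is the multiplier $\langle k\rangle$.

The Heinz inequality \cite{Heinz} states that if $S_1,S_2$ are nonnegative self-adjoint operators with $D(S_2)\subset D(S_1)$ and $\|S_1w\|\le\|S_2w\|$ on $D(S_2)$, then the same relations hold for their square roots. It gives $\|w\|_{H^{1/2}}^2\le C(\cE(w)+\lambda\|w\|_2^2)$, which is \eqref{eq:order} with $\alpha=1$.
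\end{proof}

\section{Examples}\label{sec:examples}

The Brownian part is degenerate or absent in each example, so \eqref{eq:HLZ} does not apply.

\begin{example}[Pure-jump stable noise]
Let $\sigma=0$, and let $z=r$, with the large jumps reduced modulo the periods. In polar coordinates, let $\nu=\tau^{-1-\alpha}\dd\tau\,\pi(\dd v)$, where $0<\alpha<2$ and $\pi$ is a finite measure on the unit sphere whose support spans $\mathbb R^d$. This includes isotropic, coordinatewise and skewed stable noise. We have
\[
\psi(k)=c_\alpha\int|k\cdot v|^\alpha\pi(\dd v)\asymp|k|^\alpha .
\]
So the loss controls the integrated KL error for $\alpha\ge1$, and fails to do so for $\alpha<1$. For instance, Theorem \ref{thm:main} covers the mean-field Coulomb gas driven by Cauchy noise alone.

The weight $s^{1-\alpha/2}$ in \eqref{eq:main} is also optimal here. For the fields in the proof of Theorem \ref{thm:sharp}(ii) and $s=|k_n|^{-2}$, the smoothed KL error at time $T$ stays bounded below, while $\Loss\le Cs^{1-\alpha/2}$.
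\end{example}

\begin{example}[Mixed Brownian and jump noise]
Let some coordinates be driven by independent Brownian motions, and the others, at least one, by independent $\alpha$-stable processes with $1\le\alpha<2$. The noise has order $\alpha$, so \eqref{eq:main} holds. The uniform bound fails by Theorem \ref{thm:sharp}(ii). If one of the stable processes is replaced by a compound Poisson process, then $\psi$ is bounded along that axis, and the integrated bound fails too.
\end{example}

\begin{example}[Degenerate diffusion]
Let $\nu=0$ and let $\sigma=\sigma(x)$ be smooth. Suppose that the columns $X^n$ of $\sigma$ and their brackets $[X^n,X^{n'}]$ span $\mathbb R^d$ at every point. The subelliptic estimate of Rothschild and Stein \cite{RS},
\[
\|w\|_{H^{1/2}}^2\le C\Big(\sum_n\|X^n\cdot\nabla w\|_2^2+\|w\|_2^2\Big),
\]
says that the noise has order one. So the endpoint case of Theorem \ref{thm:main} applies, although the residual need not lie in the range of $\sigma$. An example in dimension two is $\sigma=\operatorname{diag}(1,\sin x_1)$.

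For $\sigma=\operatorname{diag}(1,\sin^2x_1)$, take $w=\chi(n^{1/3}x_1)\cos nx_2$ with a fixed bump function $\chi$. Then $\cE(w)\le Cn^{2/3}\|w\|_2^2$, while $\|w\|_{H^{1/2}}^2\ge n\|w\|_2^2$. By Theorem \ref{thm:sharp}(iii), the integrated bound fails for this hypoelliptic diffusion.
\end{example}

\section{Conclusions}\label{sec:conclusions}

The mean-square velocity loss of score-based transport has two thresholds. Elliptic Brownian noise gives control of the KL error at every time, and noise of order one gives control of its time integral. For additive time-homogeneous noise each condition is also necessary. Both estimates are linear in the loss and allow repulsive Coulomb and Riesz interactions, with constants independent of the trial class. It remains open whether the upper bound on $p^\theta$ can be removed for the Biot--Savart kernel without ellipticity, and whether Theorem \ref{thm:main} extends to $\mathbb R^d$.

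\end{document}
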